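# The tail behaviour of iterated Markov products of copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all sequences of tail dependence functions that belong to the iterates $C, C*C,\dots$ of a bivariate copula together with their Cesàro limit. They are exactly the sequences generated by min-stable arrays with exchangeable, separately stationary rows, and each is attained by a copula that is infinitely differentiable on the open unit square. If $C$ has a strict tail dependence function and continuous second derivatives with $\partial_1^2C(u,v)=O(1/u)$ near the origin, then the first function determines all the others. Once this bound is relaxed by any factor tending to infinity, every possible sequence occurs. Moreover, Markov chains with a positive real-analytic copula density reproduce the joint tail limits of every stationary sequence with uniform margins. As consequences, we characterize the tail dependence functions of idempotent copulas and show that a formula of Siburg and Strothmann for the tail of the Cesàro limit has a counterexample for every strict tail dependence function.

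## 1. Introduction

When serial dependence is modelled by a stationary Markov chain, one copula $C$ governs all lags: observations $n$ steps apart have the copula $C^{*n}$, the $n$-fold Markov product of Darsow et al. (1992). For questions about extreme losses, one would like to have the same reduction for the lower tail dependence function
$$\Lambda((x,y);C):=\lim_{s\searrow0}\frac{C(sx,sy)}{s}.$$

To this end, Siburg and Strothmann (2021) introduced a Markov product of tail dependence functions. Building on Joe et al. (2010) and Jaworski (2015), they showed that it describes the tail of a product of copulas if the rescaled partial derivatives converge in $L^1$. Their product is very rigid. Its only idempotents are $0$ and $\Lambda^+(x,y)=\min\{x,y\}$, and the iterates of every $\Lambda\ne\Lambda^+$ tend to $0$. Their Corollary 5.3 asserts the same dichotomy for the tail of the Cesàro limit $\widehat C$ of the copulas $C^{*n}$, provided that $C$ is twice continuously differentiable on $(0,1)^2$ and has a strict tail dependence function.

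We determine how much of this rigidity holds for copulas. Theorem 3.2 describes all possible joint tail behaviours of $C,C^{*2},\dots$ and $\widehat C$. Each of them is attained by a copula that is smooth on $(0,1)^2$ and satisfies
$$|\partial_i\partial_jC(u_1,u_2)|\le\frac{\omega(u_i)}{u_i}\qquad\text{for } i,j\in\{1,2\}\text{ and all sufficiently small }u_1,u_2>0, \tag{1}$$
where $\omega(u)\to\infty$ as slowly as we wish for $u\searrow0$. For constant $\omega$, (1) is a local version of Condition 4.1 in Segers (2012), a standard assumption for empirical copula processes. In that case a strict tail dependence function does determine all the others (Theorem 4.6), so the threshold is sharp. The tails of the iterates can also be realized by real-analytic copulas, as can the joint tail limits of any stationary sequence with uniform margins (Theorem 5.1). It follows that the corollary mentioned above fails for every strict tail dependence function. We also obtain the exact class of tails of idempotent copulas.

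In time series language, the product formula corresponds to the random walk structure of the tail chain. This structure was established under convergence assumptions on the transition mechanism by Smith (1992), Perfekt (1994), Resnick and Zeber (2013) and Janßen and Segers (2014). The closest precedent for our results is Section 7 of Segers (2007), which contains individual chains without this structure. One of them encodes a two-valued latent variable in the state. We combine that idea with permutations of intervals, as in the shuffles of Mikusiński et al. (1992). Realization theorems without the Markov property are due to Fiebig et al. (2017) for tail dependence coefficients, and to Dombry et al. (2018) and Janßen (2019) for tail processes. For the structure of idempotent copulas, see Darsow and Olsen (2010) and Lagerås (2010), who observed that their Markov chains are conditionally i.i.d.

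Section 2 fixes the notation. Section 3 states the classification and proves that its conditions are necessary. Section 4 constructs the smooth copulas and shows that (1) is sharp, while Section 5 treats real-analytic copulas. Section 6 applies the results to squares, Cesàro limits and idempotents.

## 2. Notation and preliminaries

We write $\mathcal C_2$ for the set of 2-copulas, $\mathcal M_2$ for the set of their tail dependence functions and $\mu_C$ for the measure of $C$. The Fréchet–Hoeffding bounds are $C^-$ and $C^+$, the product copula is $\Pi$, and $F^T(x,y):=F(y,x)$. Every $\Lambda\in\mathcal M_2$ is concave and homogeneous of order one. It is *strict* if $\Lambda(x,t)\to x$ and $\Lambda(t,y)\to y$ as $t\to\infty$.

For $D\in\mathcal C_2$, the generalized Markov product is
$$\phi_D(F,G)(x,y):=\int D\big(\partial_1F(t,x),\partial_1G(t,y)\big)\,dt.$$
The integral runs over $(0,1)$ if $F,G\in\mathcal C_2$ and over $(0,\infty)$ if $F,G\in\mathcal M_2$. In both cases, $F*G:=\phi_\Pi(F^T,G)$. We use two results of Siburg and Strothmann (2021). The first is their Theorem 5.1. The second combines their Theorem 3.7 and Remark 3.9 with their example on extreme-value copulas.

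**Proposition 2.1.** *Let $\Lambda\in\mathcal M_2$.*

1. *If $\Lambda\neq\Lambda^+$, then $\Lambda^{*n}\to0$ pointwise.*
2. *Let $\Lambda$ be strict and let $B$ be the survival extreme-value copula with tail dependence function $\Lambda$. Then $\phi_D(B^T,B)$ has tail dependence function $\phi_D(\Lambda^T,\Lambda)$ for every $D\in\mathcal C_2$.*

The *Markov chain of $C$* is the stationary Markov chain $(U_n)_{n\in\mathbb Z}$ with $(U_0,U_1)\sim C$. It satisfies $(U_0,U_n)\sim C^{*n}$, where $C^{*0}:=C^+$. The limit $\widehat C:=\lim_N\frac1N\sum_{n=1}^NC^{*n}$ always exists and is idempotent, see Trutschnig (2013). For a stationary law $Q$ on sequences, $F_Q$ denotes its univariate distribution function.

**Lemma 2.2.** *Let $Q$ be the conditional law of the Markov chain of $C$ given its shift-invariant $\sigma$-field. Let $P_C$ be the orthogonal projection of $L^2(0,1)$ onto the invariant functions, that is, those with $f(U_0)=f(U_1)$ almost surely. Then*
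$$\widehat C(u,v)=\mathbb E[F_Q(u)F_Q(v)]=\langle 1_{[0,u]},P_C1_{[0,v]}\rangle, \tag{2}$$
*and for every $N\geq1$,*
$$\widehat C(s,s)\le\frac1{N^2}\sum_{m,n=1}^NC^{*|m-n|}(s,s). \tag{3}$$

*Proof.* By the ergodic theorem, $\frac1N\sum_{n=1}^N1\{U_n\le v\}\to F_Q(v)$. Multiplying by $1\{U_0\le u\}$ and taking expectations gives the first identity. The second is the mean ergodic theorem for $Tf(u):=\mathbb E[f(U_1)\mid U_0=u]$. Its fixed points are the invariant functions because $\mathbb E(f(U_0)-f(U_1))^2=2\langle f,f-Tf\rangle$. Finally, $F_Q(s)$ is a conditional expectation of $\frac1N\sum_{n=1}^N1\{U_n\le s\}$, so (3) follows from Jensen's inequality. ∎

A countable family $(Z_\alpha)$ of unit exponential variables is *min-stable* if
$$\mathbb P(Z_\alpha>w_\alpha\text{ for all }\alpha)=e^{-\ell(\boldsymbol w)}$$
for all finitely supported $\boldsymbol w\ge0$, with $\ell$ homogeneous of order one. Equivalently, $(1/Z_\alpha)$ is max-stable with unit Fréchet margins. The functions $\ell$ arising in this way form a convex set that is compact under pointwise convergence. They are the functions $\mathbb E\max_\alpha w_\alpha W_\alpha$ with nonnegative $W_\alpha$ of mean one (de Haan, 1984). The copula of $(Z_\alpha,Z_\beta)$ has tail dependence function
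$$x+y-\ell(x\boldsymbol e_\alpha+y\boldsymbol e_\beta)=\mathbb E\min\{xW_\alpha,yW_\beta\}. \tag{4}$$

## 3. Tail profiles of copulas

**Definition 3.1.** A 2-copula $C$ has the *tail profile* $\boldsymbol\Lambda=(\Lambda_1,\Lambda_2,\dots;\widehat\Lambda)$ if $C^{*n}$ has tail dependence function $\Lambda_n$ for every $n\ge1$ and $\widehat C$ has tail dependence function $\widehat\Lambda$.

All profiles will be built from periodic patterns. A *word* of length $m=m(a)$ is a family $a=(a_j)_{j\in\mathbb Z/m\mathbb Z}$ of positive numbers with arithmetic mean one. We associate with it the sequence $\boldsymbol\Lambda^a$ given by
$$\Lambda^a_n(x,y):=\frac1m\sum_j\min\{xa_j,ya_{j+n}\},\qquad \widehat\Lambda^a(x,y):=\frac1{m^2}\sum_{i,j}\min\{xa_i,ya_j\}.$$
Let $\mathcal P$ be the closed convex hull of all $\boldsymbol\Lambda^a$ with respect to pointwise convergence.

An array $(Z_{k,n})_{k\in\mathbb N,n\in\mathbb Z}$ is *row-invariant* if its law is preserved by finite permutations of the rows $(Z_{k,n})_n$ and by the shift of any single row.

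**Theorem 3.2.** *Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(u)\to\infty$ as $u\searrow0$. For a sequence $\boldsymbol\Lambda=(\Lambda_1,\Lambda_2,\dots;\widehat\Lambda)$ in $\mathcal M_2$, the following are equivalent.*

1. *$\boldsymbol\Lambda$ is the tail profile of a 2-copula.*
2. *$\boldsymbol\Lambda\in\mathcal P$.*
3. *There is a row-invariant min-stable array in which $(Z_{1,0},Z_{1,n})$ has tail dependence function $\Lambda_n$ for all $n\ge1$, and $(Z_{1,0},Z_{2,0})$ has tail dependence function $\widehat\Lambda$.*
4. *$\boldsymbol\Lambda$ is the tail profile of an absolutely continuous 2-copula that is infinitely differentiable on $(0,1)^2$ and satisfies (1).*

It costs no additional work to follow several time points at once. A *test vector* is a vector $\boldsymbol w=(w_0,\dots,w_n)\in(0,\infty]^{n+1}$ with $n\ge0$ and $w_0<\infty$. Put
$$L_a(\boldsymbol w):=\frac1m\sum_j\min_{0\le\nu\le n}w_\nu a_{j+\nu},\qquad M_a:=\widehat\Lambda^a,$$
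and let $\mathcal K$ be the closed convex hull of the pairs $(L_a,M_a)$ under pointwise convergence. These functions are homogeneous of order one, bounded by their first argument and 1-Lipschitz in each finite argument. Hence $\mathcal K$ is compact and metrizable. The assignment
$$\Lambda_n(x,y):=L(x,\underbrace{\infty,\dots,\infty}_{n-1},y),\qquad\widehat\Lambda:=M \tag{5}$$
is affine and continuous, so it maps $\mathcal K$ onto $\mathcal P$.

The first lemma is a version of the density of periodic measures, see Parthasarathy (1961).

**Lemma 3.3.** *Let $(W_n)_{n\in\mathbb Z}$ be positive and stationary with mean one, and let $W_0'$ be an independent copy of $W_0$. Then*
$$L(\boldsymbol w):=\mathbb E\min_\nu w_\nu W_\nu,\qquad M(x,y):=\mathbb E\min\{xW_0,yW_0'\}$$
*define an element of $\mathcal K$.*

*Proof.* By truncation, renormalization and dominated convergence, we may assume that $W_0$ takes values in a compact subset of $(0,\infty)$. Concatenate $N$ independent copies of $(W_1,\dots,W_m)$ and divide by the arithmetic mean to obtain a word $a$.

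Let $N\to\infty$. By the law of large numbers, almost surely the mean tends to one and the empirical distribution of the letters converges weakly to the law of $W_0$. Thus $M_a\to M$. Among the windows of length $n+1\le m$, only the fraction $n/m$ meets two blocks, so $\limsup_N|L_a(\boldsymbol w)-L(\boldsymbol w)|=O(1/m)$ for fixed $\boldsymbol w$. Hence words approximate $(L,M)$ at any finite set of arguments. ∎

**Lemma 3.4.** *Let $Q$ be a random stationary law, let $(V_n)_{n\in\mathbb Z}$ have conditional law $Q$ given $Q$, and suppose that $V_0$ is uniform on $(0,1)$. Then there is a pair $(L,M)\in\mathcal K$ such that*
$$L(\boldsymbol w)=\lim_{s\searrow0}\frac{\mathbb P(V_0\le sw_0,\dots,V_n\le sw_n)}s \tag{6}$$
*and $M(x,y)=\lim_{s\searrow0}s^{-1}\mathbb E[F_Q(sx)F_Q(sy)]$, at all arguments for which the respective limit exists.*

*Proof.* For $0<\varepsilon<1$ put $W_n:=1/\max\{V_n,\varepsilon\}$, $\kappa:=\mathbb E[W_0\mid Q]$ and $c_\varepsilon:=\mathbb EW_0=1+\log(1/\varepsilon)$. Conditionally on $Q$, Lemma 3.3 applies to $(W_n/\kappa)$. We average the resulting elements of the compact convex set $\mathcal K$ with the probability density $\kappa/c_\varepsilon$. This gives $(L_\varepsilon,M_\varepsilon)\in\mathcal K$ with
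$$L_\varepsilon(\boldsymbol w)=\frac{\mathbb E\min_\nu w_\nu W_\nu}{c_\varepsilon}=\frac1{c_\varepsilon}\int_0^{\min_\nu w_\nu/\varepsilon}\mathbb P\big(V_\nu\le w_\nu/r\text{ for all }\nu\big)\,dr,$$
$$M_\varepsilon(x,y)=\frac1{c_\varepsilon}\int_0^{\min\{x,y\}/\varepsilon}\mathbb E[F_Q(x/r)F_Q(y/r)]\,dr.$$
If one of the limits in the statement exists and equals $\lambda$, the corresponding bounded integrand is $(\lambda+o(1))/r$ as $r\to\infty$. The whole expression then tends to $\lambda$ as $\varepsilon\searrow0$. Any accumulation point of $(L_\varepsilon,M_\varepsilon)$ is therefore as required. ∎

*Proof of Theorem 3.2, first part.* The implication $4\Rightarrow1$ is trivial, and $1\Rightarrow2$ follows from (2), Lemma 3.4 and (5).

For $2\Rightarrow3$, let $a$ be a word and let $I_1,I_2,\dots$ be independent and uniform on $\mathbb Z/m\mathbb Z$. The variables $W_{k,n}:=a_{I_k+n}$ generate a row-invariant min-stable array, which yields $\boldsymbol\Lambda^a$ by (4). The functions $\ell$ of row-invariant arrays form a compact convex set, on which (4) is affine and continuous. Hence every element of $\mathcal P$ is obtained.

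For $3\Rightarrow2$, put $V_{k,n}:=1-e^{-Z_{k,n}}$. By de Finetti's theorem, the rows are conditionally i.i.d. with a random law $Q$, which is also the conditional law of the first row given all the others. Shifting only the first row preserves the law of the array, so $Q$ is almost surely stationary. The copula of $(V_{1,0},V_{2,0})$ is $\mathbb E[F_Q(u)F_Q(v)]$, and Lemma 3.4 applies. ∎

The remaining implication $2\Rightarrow4$ is proved in the next section.

## 4. Smooth copulas with a given tail profile

We first realize an element of $\mathcal K$ by permuting intervals that accumulate at zero.

**Definition 4.1.** A *ladder* consists of numbers $1\ge t_1>t_2>\dots\to0$ with $t_{i+1}/t_i\to1$ and a permutation $\sigma$ of $\mathbb N$ with finite cycles, such that the lengths $p_i$ of the intervals $J_i:=(t_{i+1},t_i)$ satisfy $p_{\sigma(i)}=p_i$. For a cycle $\gamma$, write $p(\gamma):=\sum_{i\in\gamma}p_i$. The ladder *represents* $(L,M)\in\mathcal K$ if, for all arguments,
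$$\lim_{s\searrow0}\frac1s\sum_ip_i\,1\{t_{\sigma^\nu(i)}\le sw_\nu\text{ for }0\le\nu\le n\}=L(\boldsymbol w), \tag{7}$$
$$\lim_{s\searrow0}\frac1s\sum_\gamma\sum_{i,j\in\gamma}\frac{p_ip_j}{p(\gamma)}\,1\{t_i\le sx,\ t_j\le sy\}=M(x,y). \tag{8}$$

**Remark 4.2.** Inside the indicators, $(t_i)$ may be exchanged with any positive sequence $(t_i')$ satisfying $t_i'/t_i\to1$. Indeed, for $\delta>0$ and all small $s$,
$$t_i\le s/(1+\delta)\ \Longrightarrow\ t_i'\le s\ \Longrightarrow\ t_i\le(1+\delta)s,$$
and $L$ and $M$ are homogeneous. In particular, we may use $t_i'=t_{i+1}$.

**Lemma 4.3.** *Let $(L,M)\in\mathcal K$ and let $\eta:(0,\infty)\to[2,\infty)$ be nonincreasing with $\eta(0+)=\infty$. Then $(L,M)$ is represented by a ladder with any prescribed $t_1\in(0,1]$ and with*
$$t_i/p_i\le\eta(t_i)\quad\text{for all large }i. \tag{9}$$

*Proof.* Multiplying all $t_i$ by a constant in $(0,1]$ preserves (7)–(9), so we consider $t_1=1$.

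*Step 1: Choice of scales.* Choose finitely supported probability measures $\pi_k$ on words with $\sum_a\pi_k(a)(L_a,M_a)\to(L,M)$. After inserting convex combinations of consecutive terms, we may assume that
$$d_k:=\sum_a|\pi_k(a)-\pi_{k-1}(a)|\to0.$$
Take an increasing sequence $B_k\ge k+1$ such that all letters of words in $\operatorname{supp}\pi_k$ lie in $[1/B_k,B_k]$, and put
$$H_k:=\max_{a\in\operatorname{supp}\pi_k}\frac{m(a)B_k}{(1-2^{-1/k})\pi_k(a)}.$$
Set $\rho_1:=1$. For $k\ge2$, let $\rho_k$ be an integer power of $2$ so small that
$$\rho_k\le B_k^{-4}\rho_{k-1}\qquad\text{and}\qquad\eta(2B_k\rho_k)\ge2H_k. \tag{10}$$
For $r\in(\rho_{k+1},\rho_k]$ we write $k(r):=k$.

*Step 2: A continuous model.* Fix a test vector $\boldsymbol w$ and define
$$g_a(z):=\frac1{m(a)}\#\Big\{j:\ z\le\min_\nu w_\nu a_{j+\nu}\Big\},\qquad g_k:=\sum_a\pi_k(a)g_a.$$
These functions are nonincreasing, and $\int_0^\infty g_a=L_a(\boldsymbol w)\le w_0$. For all large $k$, we have $g_k=1$ on $(0,B_k^{-2}]$, and $g_l=0$ on $(B_k^2,\infty)$ for every $l\le k$. We claim that
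$$\lim_{s\searrow0}\frac1s\int_0^1g_{k(r)}(r/s)\,dr=L(\boldsymbol w). \tag{11}$$
Given a small $s$, choose $k$ with $\sqrt{\rho_k\rho_{k+1}}<s\le\sqrt{\rho_{k-1}\rho_k}$. There are three cases for $r>0$.

- If $k(r)=l\ge k+1$, then $r/s\le\sqrt{\rho_l/\rho_{l-1}}\le B_l^{-2}$, and hence $g_l(r/s)=g_k(r/s)=1$.
- If $r>\rho_{k-1}$, then $r/s>B_k^2$, and hence $g_l(r/s)=0$ for all $l\le k$.
- Otherwise, $k(r)\in\{k-1,k\}$.

Therefore, the expression in (11) differs from $\int_0^\infty g_k$ by at most $\int_0^\infty|g_k-g_{k-1}|\le w_0d_k$. Since $\int_0^\infty g_k\to L(\boldsymbol w)$, the claim follows.

*Step 3: Discretization.* Divide $(\rho_{k+1},\rho_k]$ into finitely many cells of the form $(2^{-1/k}b,b]$, and let $b(r)$ be the right endpoint of the cell containing $r$. Then $b(r)/r\to1$ as $r\searrow0$. For $\delta>0$, all small $s$ and all $r\in(0,1]$,
$$g_{k(r)}\big((1+\delta)r/s\big)\le g_{k(r)}\big(b(r)/s\big)\le g_{k(r)}(r/s),$$
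because the left-hand side vanishes on the finitely many cells where $b(r)\le(1+\delta)r$ can fail. Thus (11) remains true with the integrand $g_{k(r)}(b(r)/s)$.

A *state* of stage $k$ is a triple $(b,a,j)$, where $b$ is the right endpoint of a cell in $(\rho_{k+1},\rho_k]$, $a\in\operatorname{supp}\pi_k$ and $j\in\mathbb Z/m(a)\mathbb Z$. We give it
$$\text{the mass }\ \frac{(1-2^{-1/k})\,b\,\pi_k(a)}{m(a)}\qquad\text{and the label }\ \frac b{a_j},$$
and define $\sigma(b,a,j):=(b,a,j+1)$. The masses are $\sigma$-invariant and sum to one. Each stage is finite, and its labels are at most $B_k\rho_k$, which tends to zero. Hence we can number the states by $i\in\mathbb N$ so that their labels $t_i'$ are nonincreasing. Let $p_i$ be the mass of state $i$ and put $t_i:=\sum_{j\ge i}p_j$.

By construction,
$$\sum_ip_i\,1\{t'_{\sigma^\nu(i)}\le sw_\nu\text{ for all }\nu\}=\int_0^1g_{k(r)}\big(b(r)/s\big)\,dr,$$
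so (7) holds with the labels in place of the $t_i$. The same argument with
$$g_a(z):=m(a)^{-2}\,\#\big\{(i,j):z\le\min\{xa_i,ya_j\}\big\}$$
proves (8) for the labels.

The test vector $\boldsymbol w=(1)$ shows that $S(s):=\sum_ip_i1\{t_i'\le s\}$ satisfies $S(s)/s\to1$. As $S(t_i'-)\le t_{i+1}<t_i\le S(t_i')$, we obtain $t_i/t_i'\to1$ and $t_{i+1}/t_i\to1$. By Remark 4.2, we have constructed a ladder representing $(L,M)$.

Finally, a state $i$ of stage $k$ satisfies $t_i'/p_i\le H_k$. For large $i$ we have $t_i\le2t_i'\le2B_k\rho_k$, and (10) gives $t_i/p_i\le2H_k\le\eta(t_i)$. ∎

The tails of the iterates are stable under small perturbations of the permutation.

**Lemma 4.4.** *Suppose a ladder represents $(L,M)$ and $C\in\mathcal C_2$ satisfies $\mu_C(J_i\times J_{\sigma(i)})/p_i\to1$. Then the Markov chain of $C$ satisfies (6) for every test vector.*

*Proof.* By stationarity, the probability that $U_0\in J_i$ and $U_\nu\notin J_{\sigma^\nu(i)}$ for some $1\le\nu\le n$ is at most
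$$\sum_{\nu=0}^{n-1}\Big(p_i-\mu_C\big(J_{\sigma^\nu(i)}\times J_{\sigma^{\nu+1}(i)}\big)\Big).$$
This is $o(p_i)$, since $\sigma^\nu(i)\to\infty$ as $i\to\infty$. The sum of these errors over all $i$ with $t_{i+1}\le sw_0$ is $o(s)$. Up to this error, $\mathbb P(U_\nu\le sw_\nu\text{ for all }\nu)$ lies between the sum in (7) and the same sum formed with the left endpoints of the intervals. Remark 4.2 completes the proof. ∎

The Cesàro limit is more delicate, because smoothing tends to destroy invariant sets. Suppose that $C$ has a continuous density $c$ on $(0,1)^2$ and that $1_A$ is invariant and nonconstant. The sets $\{u:\int_Ac(u,v)\,dv>0\}$ and $\{u:\int_{A^c}c(u,v)\,dv>0\}$ are then open, nonempty and disjoint. By connectedness, $c(u_0,\cdot)=0$ for some $u_0$, so near $u_0$ the transition probabilities must escape to the boundary of $(0,1)$. We will arrange this by giving each cycle its own sequence of auxiliary intervals accumulating at $1$.

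**Lemma 4.5.** *There is a constant $K_0\ge1$ with the following property. If $J$ is a bounded open interval and $q_1,q_2,\ldots>0$ sum to $|J|$, then there are nonnegative $\varphi_k\in C_c^\infty(J)$ with*
$$\sum_k\varphi_k=1\text{ on }J,\qquad\int\varphi_k=q_k,\qquad|\varphi_1'|\le\frac{K_0}{|J|-q_1}.$$

*Proof.* Fix a smooth nondecreasing $h$ with $h=0$ on $(-\infty,1/2]$ and $h=1$ on $[1,\infty)$. For $J=(a,b)$, put
$$\chi_\delta(u):=h\big((u-a)/\delta\big)\,h\big((b-u)/\delta\big).$$
This function vanishes for large $\delta$ and increases to $1_J$ as $\delta\searrow0$. Its integral is continuous in $\delta$ and lies in $[|J|-2\delta,|J|)$. Hence there are $\delta_k\searrow0$ with $\int\chi_{\delta_k}=q_1+\dots+q_k$. Take $\varphi_1:=\chi_{\delta_1}$ and $\varphi_k:=\chi_{\delta_k}-\chi_{\delta_{k-1}}$ for $k\ge 2$. Since $2\delta_1\ge|J|-q_1$, the derivative bound holds with $K_0:=4\|h'\|_\infty$. ∎

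*Proof of Theorem 3.2, implication $2\Rightarrow4$.* Let $\boldsymbol\Lambda$ be the image of $(L,M)\in\mathcal K$ under (5), and set
$$\eta(t):=\max\Big\{2,\ \inf_{u\in(0,1),\,u\le t}\omega(u)^{1/3}\Big\}.$$
Take the ladder of Lemma 4.3 with $t_1=1/2$. For each cycle $\gamma$, put $\varepsilon_\gamma:=1/\eta(\max_{i\in\gamma}t_i)\le1/2$, and let $\gamma(i)$ be the cycle containing $i$. Since the cycles are finite and $\eta$ is nonincreasing,
$$\varepsilon_{\gamma(i)}\to0\quad(i\to\infty)\qquad\text{and}\qquad1/\varepsilon_{\gamma(i)}\le\eta(t_i). \tag{12}$$

*Step 1: Definition of the copula.* Define $\theta\ge2$ by $\theta\sum_\gamma\varepsilon_\gamma p(\gamma)=1/2$. Enumerate the pairs $(\gamma,k)$ with $k\in\mathbb N$. In this order, place adjacent open intervals $J_{(\gamma,k)}$ of length $2^{-k}\theta\varepsilon_\gamma p(\gamma)$ from $1/2$ to the right. They fill $(1/2,1)$ up to their endpoints and accumulate only at $1$.

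Let $\alpha,\beta$ range over the indices of all intervals, old and new. For $i\in\gamma$ and $k,l\in\mathbb N$, put
$$q_{i,\sigma(i)}:=(1-\varepsilon_\gamma)p_i,\qquad q_{i,(\gamma,k)}:=q_{(\gamma,k),i}:=2^{-k}\varepsilon_\gamma p_i,$$
$$q_{(\gamma,k),(\gamma,l)}:=2^{-k-l}(\theta-1)\varepsilon_\gamma p(\gamma),$$
and let all other $q_{\alpha\beta}$ be zero. Row $\alpha$ and column $\alpha$ both have sum $|J_\alpha|$ and infinitely many positive entries.

Apply Lemma 4.5 to the positive entries of each row and of each column, listing $q_{i,\sigma(i)}$ first in row $i$ and in column $\sigma(i)$. This gives partitions of unity $(\varphi_{\alpha\beta})_\beta$ on $J_\alpha$ and $(\psi_{\alpha\beta})_\alpha$ on $J_\beta$ with $\int\varphi_{\alpha\beta}=\int\psi_{\alpha\beta}=q_{\alpha\beta}$. Denote their primitives vanishing at $0$ by $\Phi_{\alpha\beta}$ and $\Psi_{\alpha\beta}$, and define
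$$C(u,v):=\sum_{q_{\alpha\beta}>0}\frac{\Phi_{\alpha\beta}(u)\Psi_{\alpha\beta}(v)}{q_{\alpha\beta}}. \tag{13}$$
This is an absolutely continuous distribution function. Its marginal densities $\sum\varphi_{\alpha\beta}$ and $\sum\psi_{\alpha\beta}$ equal one almost everywhere, so $C$ is a copula.

*Step 2: Smoothness.* Consider (13) on $(\delta,1-\delta)^2$. A term vanishes if $J_\alpha$ or $J_\beta$ lies in $(1-\delta,1)$, and it is constant if both lie in $(0,\delta)$. In every other term, one of the two intervals is among the finitely many that meet $[\delta,1-\delta]$. The second is attached to the same cycle and does not lie in $(1-\delta,1)$, which again leaves finitely many choices. Thus $C$ is locally a constant plus a finite sum of smooth functions.

*Step 3: The bound (1).* On $(0,1/2)^2$ only the terms with $(\alpha,\beta)=(i,\sigma(i))$ contribute. For $u\in\overline{J_i}$ we therefore have
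$$|\partial_1^2C(u,v)|\le|\varphi_{i,\sigma(i)}'(u)|\le\frac{K_0}{\varepsilon_{\gamma(i)}p_i},\qquad|\partial_1\partial_2C(u,v)|\le\frac1{q_{i,\sigma(i)}}\le\frac{K_0}{\varepsilon_{\gamma(i)}p_i}.$$
For small $u$, (9) and (12) bound the right-hand side by
$$\frac{K_0\,\eta(t_i)^2}{t_i}\le\frac{K_0\,\eta(u)^2}u\le\frac{\omega(u)}u.$$
The estimates in terms of $v$ follow in the same way, since $p_{\sigma(i)}=p_i$.

*Step 4: The tail profile.* We have $\mu_C(J_i\times J_{\sigma(i)})=(1-\varepsilon_{\gamma(i)})p_i$. By (12) and Lemma 4.4, $C^{*n}$ has tail dependence function $\Lambda_n$ for every $n$.

Let $A_\gamma$ be the union of the $J_i$ with $i\in\gamma$ and of all $J_{(\gamma,k)}$. Then $|A_\gamma|=(1+\theta\varepsilon_\gamma)p(\gamma)$, and functions that are constant on each $A_\gamma$ are invariant.

Conversely, let $f$ be invariant and $q_{\alpha\beta}>0$. Then $f(u)=f(v)$ almost everywhere on $\{\varphi_{\alpha\beta}>0\}\times\{\psi_{\alpha\beta}>0\}$, so $f$ equals one and the same constant almost everywhere on both factors. The sets $\{\varphi_{\alpha\beta}>0\}$ form an open cover of the connected set $J_\alpha$. Hence $f$ is almost everywhere constant on $J_\alpha$. The positive entries $q_{\alpha\beta}$ connect all intervals in $A_\gamma$, so $f$ is almost everywhere constant on $A_\gamma$.

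Now (2) gives
$$\widehat C(sx,sy)=\sum_\gamma\frac{|A_\gamma\cap(0,sx)|\;|A_\gamma\cap(0,sy)|}{(1+\theta\varepsilon_\gamma)\,p(\gamma)}.$$
By (12), $\varepsilon_\gamma\to0$ uniformly over the contributing cycles as $s\searrow0$. Moreover, for $u<1/2$,
$$\sum_{i\in\gamma}p_i1\{t_i\le u\}\le|A_\gamma\cap(0,u)|\le\sum_{i\in\gamma}p_i1\{t_{i+1}\le u\}.$$
Hence (8) and Remark 4.2 yield $\widehat C(sx,sy)/s\to M(x,y)=\widehat\Lambda(x,y)$. ∎

The situation changes completely if $\omega$ is bounded. The proof combines compactness with the use of Scheffé's lemma in Remark 3.9 of Siburg and Strothmann (2021).

**Theorem 4.6.** *Let $C\in\mathcal C_2$ have a strict tail dependence function $\Lambda$. Suppose that, for some $\delta,K>0$, $C$ is twice continuously differentiable on $(0,\delta)^2$ with $|\partial_1^2C(u,v)|\le K/u$ there. Then $C$ has the tail profile $(\Lambda,\Lambda^{*2},\Lambda^{*3},\dots;0)$.*

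*Proof.* Fix $y>0$ and put $f_s(t):=\partial_1C(st,sy)1\{t<1/s\}$. Then $0\le f_s\le1$ and $\int_0^tf_s\to\Lambda(t,y)$. For $s<\delta/y$ and $t<\delta/s$, we have $|f_s'(t)|\le K/t$. By the Arzelà–Ascoli theorem, $f_s$ converges locally uniformly on $(0,\infty)$ to $\partial_1\Lambda(\cdot,y)$. This limit is continuous, so $\Lambda\neq\Lambda^+$. By strictness it has the same integral $y$ as $f_s$, and Scheffé's lemma gives convergence in $L^1(0,\infty)$.

Suppose that $C^{*n}$ has tail dependence function $\Lambda^{*n}$. The functions $h_s(t):=\partial_2C^{*n}(sx,st)1\{t<1/s\}$ take values in $[0,1]$, and their primitives converge to $\Lambda^{*n}(x,\cdot)$. Hence $h_s\to\partial_2\Lambda^{*n}(x,\cdot)$ in the weak-star topology of $L^\infty(0,\infty)$, and
$$\frac{C^{*(n+1)}(sx,sy)}s=\int_0^\infty h_sf_s\,dt\longrightarrow\Lambda^{*(n+1)}(x,y).$$
By induction, the iterates have the asserted tails. Finally, (3) gives, with $\Lambda^{*0}:=\Lambda^+$,
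$$\limsup_{s\searrow0}\frac{\widehat C(s,s)}s\le\frac1{N^2}\sum_{m,n=1}^N\Lambda^{*|m-n|}(1,1).$$
The right-hand side tends to zero by Proposition 2.1. Since $\widehat C$ is monotone, its tail dependence function is zero. ∎

## 5. Real-analytic copulas

Analyticity on the open square trivializes the Cesàro limit, but it imposes no restriction on the tails at finite lags.

**Theorem 5.1.** *Let $(V_n)_{n\in\mathbb Z}$ be any stationary sequence with uniform margins on $(0,1)$. There is a 2-copula $C$, real-analytic with positive density on $(0,1)^2$, whose Markov chain has the following property. The limit*
$$\lim_{s\searrow0}\frac{\mathbb P(U_0\le sw_0,\dots,U_n\le sw_n)}s$$
*exists for every test vector, and it equals the corresponding limit for $(V_n)$ whenever the latter exists.*

*Proof.* Apply Lemma 3.4 with the deterministic law $Q$ of $(V_n)$, and represent the resulting pair by a ladder with $t_1=1$. Let $N$ be standard normal, and choose $\tau_i\in(0,1]$ with
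$$\mathbb P(|\tau_iN|>1)\le\frac1i\min_{j\le i}p_j.$$
Let $G_i$ be the distribution function of $z_i+\tau_iN$. Here $z_1:=0$, and recursively $z_i\le z_{i-1}-2$ is chosen so that $G_j(z_i+1)\le p_i/i$ for all $j<i$. Since $p_{\sigma(i)}=p_i$, both margins of
$$H(z,z'):=\sum_ip_i\,G_i(z)\,G_{\sigma(i)}(z')$$
equal $G:=\sum_ip_iG_i$. Let $C(u,v):=H(G^{-1}(u),G^{-1}(v))$.

Each $G_i$ extends to an entire function. On a given complex disc around zero, $\operatorname{Re}\big((z-z_i)^2\big)\ge1$ for all large $i$, and then
$$|G_i'(z)|\le\tau_i^{-1}e^{-1/(2\tau_i^2)}\le1.$$
Thus the $G_i$ are uniformly bounded on the disc, and $G$ and $H$ are entire. As $G'>0$ on $\mathbb R$ and $\partial_1\partial_2H>0$ on $\mathbb R^2$, the copula $C$ is real-analytic with positive density on $(0,1)^2$.

Let $|z-z_i|\le1$. Our choices ensure $G_j(z)\le p_i/i$ for $j<i$ and $1-G_j(z)\le p_i/i$ for $j>i$. Since $t_{i+1}=\sum_{j>i}p_j$, it follows that
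$$|G(z)-t_{i+1}-p_iG_i(z)|\le p_i/i.$$
If $Z\sim G_i$, then $G_i(Z)$ is uniform and $\mathbb P(|Z-z_i|>1)\le1/i$. Hence $G(Z)\in J_i$ with probability at least $1-3/i$, and
$$p_i\ge\mu_C(J_i\times J_{\sigma(i)})\ge p_i\Big(1-\frac3i-\frac3{\sigma(i)}\Big).$$
The assertion follows from Lemma 4.4. ∎

**Corollary 5.2.** *A sequence $(\Lambda_1,\Lambda_2,\dots;\widehat\Lambda)$ is the tail profile of a copula that is real-analytic on $(0,1)^2$ if and only if $\widehat\Lambda=0$ and there is a stationary min-stable sequence in which $(Z_0,Z_n)$ has tail dependence function $\Lambda_n$ for all $n\ge1$.*

*Proof.* A real-analytic copula density is positive almost everywhere. All invariant functions are then constant, and (2) gives $\widehat C=\Pi$. For necessity, take the first row of the array in Theorem 3.2. For sufficiency, apply Theorem 5.1 to $V_n:=1-e^{-Z_n}$. ∎

**Remark 5.3.** Let $(X_n)$ be a nonnegative, stationary, jointly regularly varying time series with continuous marginal distribution function $F$. Apply Theorem 5.1 to $V_n:=1-F(X_n)$. Then $F^{-1}(1-U_n)$ is a stationary Markov chain with margin $F$ and with the same normalized limits of joint exceedance probabilities as $(X_n)$. By inclusion–exclusion, these determine the limit measures of all finite-dimensional distributions. So the tail process of every such series, in the sense of Basrak and Segers (2009), belongs to a univariate first-order Markov chain with a positive real-analytic copula density.

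## 6. Squares, Cesàro limits and idempotents

We now fix the tail dependence function of $C$ and ask how much freedom remains. In the strict case, every generalized Markov product $\phi_D(\Lambda^T,\Lambda)$ turns out to be the tail of an ordinary Markov square. The accompanying bounds are tail versions of the bounds for trivariate copulas in Durante et al. (2008).

**Corollary 6.1.** *Let $\Lambda\in\mathcal M_2$ be strict.*

1. *For every $D\in\mathcal C_2$, there is a copula $C$, real-analytic on $(0,1)^2$, with $\Lambda(\cdot\,;C)=\Lambda$ and $\Lambda(\cdot\,;C*C)=\phi_D(\Lambda^T,\Lambda)$.*
2. *If $\Lambda(\cdot\,;C)=\Lambda$ and $C*C$ has a tail dependence function $\Lambda_2$, then*
$$\phi_{C^-}(\Lambda^T,\Lambda)\le\Lambda_2\le\phi_{C^+}(\Lambda^T,\Lambda).$$
*Both bounds are attained.*

*Proof.* 1. Take $B$ as in Proposition 2.1. Let $(V_0,V_1)$ and $(V_1,V_2)$ both have copula $B$, and couple $V_0$ and $V_2$ conditionally on $V_1$ by $D$. Then $(V_0,V_2)$ has copula $\phi_D(B^T,B)$. As the two consecutive pairs have the same law, the triple extends to a stationary second-order Markov chain. Apply Proposition 2.1 and Theorem 5.1.

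2\. The functions $f:=\partial_2\Lambda(x,\cdot)$ and $g:=\partial_1\Lambda(\cdot,y)$ are nonincreasing with values in $[0,1]$. From
$$\mathbb P(U_0\le sx,U_2\le sy)\ge C(sx,st)+C(st,sy)-st$$
we obtain
$$\Lambda_2(x,y)\ge\sup_{t\ge0}\int_0^t(f+g-1)=\int_0^\infty\max\{f+g-1,0\}.$$
For the upper bound, split the event according to $U_1\in(skh,s(k+1)h]$ with $0\le k<N$, or $U_1>sNh$. This gives
$$\Lambda_2(x,y)\le\sum_{k=0}^{N-1}\min\Big\{\int_{kh}^{(k+1)h}f,\int_{kh}^{(k+1)h}g\Big\}+x-\Lambda(x,Nh).$$
By monotonicity, the sum is at most $h+\int_0^\infty\min\{f,g\}$. Let $N\to\infty$, using strictness, and then $h\searrow0$. Attainment follows from the first part. ∎

**Corollary 6.2.** *Let $\Lambda\in\mathcal M_2$.*

1. *There is a copula $C$, real-analytic on $(0,1)^2$, with tail dependence function $\Lambda$ and $\widehat C=\Pi$.*
2. *If $\Lambda$ is strict, there is a copula $C$, smooth on $(0,1)^2$, with tail dependence function $\Lambda$ such that $\widehat C$ has a strict tail dependence function.*
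3. *If $\Lambda$ is symmetric, the values $\widehat\Lambda(1,1)$ of the tail profiles with $\Lambda_1=\Lambda$ fill exactly the interval $[0,(1+\Lambda(1,1))/2]$.*

*Proof.* 1. Apply Theorem 5.1 to the Markov chain of any copula with tail dependence function $\Lambda$. The positive density gives $\widehat C=\Pi$.

2\. By concavity and strictness, $\partial_1\Lambda(\cdot,1)$ is the survival function of a positive random variable $A$ with mean one. Hence $\Lambda(x,y)=\mathbb E\min\{x,yA\}$. The law of $A$ is a mixture of mean-one laws with at most two atoms (Kallenberg, 2002, Lemma 14.4, applied to $A-1$).

For a component with atoms $e^\alpha$ and $e^{-\beta}$, where $\alpha,\beta>0$, let $S_0$ be uniform on $[0,\alpha+\beta)$ and put
$$S_n:=(S_0+n\alpha)\bmod(\alpha+\beta),\qquad W_n:=e^{S_n}/\mathbb Ee^{S_0}.$$
Under the probability measure $W_0\,d\mathbb P$, the ratio $W_1/W_0$ takes the values $e^\alpha$ and $e^{-\beta}$ and has mean one. Its law is therefore the given component. For the point mass at one, take $W_n:=1$.

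Mixing these processes gives a positive stationary process with mean one and $\mathbb E\min\{xW_0,yW_1\}=\Lambda(x,y)$. By Lemma 3.3 and Theorem 3.2, there is a smooth copula with $\Lambda_1=\Lambda$ and $\widehat\Lambda(x,y)=\mathbb E\min\{xW_0,yW_0'\}$. The latter function is strict because $W_0>0$.

3\. The upper bound is (3) with $N=2$. To attain it, let $(V,V')$ have a symmetric copula $B$ with tail dependence function $\Lambda$. Let $Q$ give mass $1/2$ to each of the two sequences alternating between $V$ and $V'$. Consecutive terms have copula $B$, and
$$\mathbb E[F_Q(u)F_Q(v)]=\tfrac12\big(C^+(u,v)+B(u,v)\big).$$
Lemma 3.4 and Theorem 3.2 yield a profile with $\Lambda_1=\Lambda$ and $\widehat\Lambda=(\Lambda^++\Lambda)/2$. The value zero occurs by the construction in the first part, and $\mathcal P$ is convex. ∎

**Remark 6.3.** For a copula that is twice continuously differentiable on $(0,1)^2$ with strict $\Lambda$, Corollary 5.3 of Siburg and Strothmann (2021) asserts that $\widehat\Lambda=\Lambda^+$ if $\Lambda=\Lambda^+$, and $\widehat\Lambda=0$ otherwise. Part 1 above contradicts the first case, and part 2 contradicts the second for every strict $\Lambda\ne\Lambda^+$. The proof given there interchanges two limits, although the uniform convergence of the Cesàro means need not survive division by $s$. It also applies the product formula to all twice differentiable copulas, which Corollary 6.1 rules out. Theorem 4.6 gives a valid replacement, and by Theorem 3.2 its constant $K$ cannot be replaced by any function tending to infinity at zero.

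**Example.** Consider the Clayton tail $\Lambda(x,y)=xy/(x+y)$, for which $\partial_1\Lambda(t,1)=(1+t)^{-2}$. Under the hypotheses of Theorem 4.6, the tail dependence coefficients of $C*C$ and $\widehat C$ are $\int_0^\infty(1+t)^{-4}\,dt=1/3$ and $0$. Among real-analytic copulas with this tail, the coefficient of $C*C$ takes exactly the values in $[3-2\sqrt2,\,1]$, as we see by letting $D$ run through the mixtures of $C^-$ and $C^+$. Among smooth copulas with this tail, the coefficient of $\widehat C$ takes exactly the values in $[0,3/4]$.

We conclude with idempotents. While $(\mathcal M_2,*)$ has only two of them, the tails of idempotent copulas form a much larger class.

**Theorem 6.4.** *For $\Lambda\in\mathcal M_2$, the following are equivalent.*

1. *$\Lambda$ is the tail dependence function of an idempotent 2-copula.*
2. *$\Lambda$ is the tail dependence function of the first two terms of an infinite exchangeable min-stable sequence.*
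3. *$\Lambda(x,y)=c\,\mathbb E\min\{xW_1,yW_2\}$ for some $c\in[0,1]$ and some infinite exchangeable sequence $(W_k)$ of nonnegative random variables with mean one.*

*Proof.* An idempotent copula with tail dependence function $\Lambda$ has the profile $(\Lambda,\Lambda,\dots;\Lambda)$. The column $(Z_{k,0})_k$ of the array in Theorem 3.2 then satisfies 2.

Conversely, a sequence $(Z_k)$ as in 2 defines the row-invariant min-stable array $Z_{k,n}:=Z_k$. Theorem 3.2 provides a copula $C$ with profile $(\Lambda^+,\Lambda^+,\dots;\Lambda)$, and $\widehat C$ is the required idempotent.

The equivalence of 2 and 3 is due to Mai (2020, Theorem 2.2). He showed that the functions $\ell$ of exchangeable min-stable sequences are exactly
$$\ell(\boldsymbol w)=(1-c)\sum_kw_k+c\,\mathbb E\max_kw_kW_k$$
with $c$ and $(W_k)$ as in 3. It remains to apply (4). ∎

**Example.** Independent Weibull variables with shape $\alpha>0$ and mean one give
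$$\mathbb E\min\{xW_1,yW_2\}=(x^{-\alpha}+y^{-\alpha})^{-1/\alpha}.$$
Every Clayton tail therefore belongs to an idempotent copula. In contrast, the symmetric strict function $\Lambda(x,y)=\min\{x,y,p(x+y)\}$ with $0<p<1/2$ does not. By (2) and the Cauchy–Schwarz inequality, it would have to satisfy $\Lambda(1,y)^2\le\Lambda(1,1)\Lambda(y,y)$. For $y\neq1$ close to $1$, this reads $(1+y)^2\le4y$, which is false.
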